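# Convergence and Complexity of an Augmented Lagrangian SQP Method without Second-Order Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gill, Murray, Saunders and Wright analyzed a sequential quadratic programming (SQP) method with a smooth augmented Lagrangian merit function, assuming linear independence, strict complementarity and second-order sufficiency. We show that the method as stated can cycle while its penalty parameter is zero, and we correct the slack variables in that one case. We then assume only bounded data with bounded Lipschitz derivatives, bounded and uniformly positive-definite Hessian approximations, and feasible subproblems with bounded multipliers. The Kuhn-Tucker residual tends to zero and falls below $\epsilon$ within $O(\epsilon^{-2})$ iterations, even if the penalty parameter tends to infinity. If the iterates are bounded and the data are analytic or semialgebraic, the iterates converge to a single Kuhn-Tucker point, and the count for each run improves to $o(\epsilon^{-1})$. If the active constraint gradients at the limit are also independent, we obtain explicit rates for the iterates.

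**Keywords:** sequential quadratic programming, augmented Lagrangian, iteration complexity, Łojasiewicz inequality.

## 1. Sequential Quadratic Programming and Global Convergence

A linesearch SQP method uses a merit function to decide how far to move along the solution of a quadratic program. This paper concerns Algorithm NPSQP of Gill, Murray, Saunders and Wright [9], the theoretical model of the code NPSOL. The problem is

$$\text{(NP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)\ge0,$$

where $f$ and $c:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, with gradient $g$ and Jacobian $A$. Norms are Euclidean, and $c^\pm=\max(0,\pm c)$. For $\nu\ge0$, the residual

$$R(x,\nu)=\|g(x)-A(x)^T\nu\|+\nu^Tc(x)^++\|c(x)^-\|$$

vanishes exactly when $(x,\nu)$ is a Kuhn-Tucker pair.

At the iterate $x_k$, the direction $p_k$ solves the quadratic program (QP)

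$$\underset{p}{\text{minimize}}\ \ g_k^Tp+\tfrac12p^TH_kp\quad\text{subject to}\quad c_k+A_kp\ge0. \tag{1.1}$$

We omit the index $k$ when only one iteration is involved. A multiplier $\mu$ of (1.1) satisfies

$$g+Hp=A^T\mu,\qquad \mu\ge0,\qquad \mu^T(c+Ap)=0, \tag{1.2}$$

and therefore

$$g^Tp=-p^THp-\mu^Tc. \tag{1.3}$$

Progress will be measured by

$$\chi_k=\|g_k-A_k^T\mu_k\|^2+\mu_k^Tc_k^++\|c_k^-\|,\qquad \omega_k=\min_{j\le k}\chi_j .$$

The main theorems of [9] assert that $p_k\to0$ and that the iterates and multiplier estimates converge. They require finitely many solutions, second-order sufficiency, strict complementarity and independent active sets, and they give no rate.

After the correction described in Section 2.2, we prove the following under assumptions (i)–(iv) of Section 3. Their only constraint-regularity requirement is that the QPs be feasible with bounded multipliers.

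- The sum $\sum_k\omega_k$ has a bound that depends only on the constants in the assumptions and the parameters of the algorithm (Theorem 4.1).
- The directions and the Kuhn-Tucker residuals tend to zero along the whole sequence (Theorem 4.2).
- For analytic or semialgebraic data, bounded iterates converge to one point and $\omega_k=o(k^{-2})$. Solutions need not be isolated, nor multipliers unique (Theorem 5.1).
- If, in addition, the active gradients at the limit are independent, the iterates converge at the rates known for gradient descent (Theorem 5.2).

Section 2 reviews the merit function and earlier work, and Section 3 states the algorithm. Sections 4 and 5 contain the proofs. Section 6 gives the cycling example and three examples that delimit Theorem 4.1.

## 2. Background

### 2.1. The merit function and earlier results

The merit function of [9] is

$$L(x,\lambda,s,\rho)=f(x)-\lambda^T\big(c(x)-s\big)+\tfrac12\rho\|c(x)-s\|^2,\qquad s\ge0,$$

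and the linesearch moves $x$, $\lambda$ and $s$ together. Unlike the $\ell_1$ penalty function, $L$ is smooth, and it accepts unit steps under the superlinear-convergence hypotheses of [9, Section 5]. Versions of it are used in SNOPT [8] and OpenSQP [13]. Schittkowski [17] obtained subsequential convergence for a related function with a different penalty rule. Prieto [16] and Murray and Prieto [15] extended the analysis of [9] to incomplete QP solutions, retaining nondegeneracy assumptions.

The closest quantitative results concern nonsmooth exact penalty functions. Curtis, O'Neill and Robinson [6] prove an $O(\epsilon^{-2})$ bound for an $\ell_1$ SQP method with equality constraints and uniformly full-rank Jacobians. Bolte and Pauwels [4] prove convergence of the iterates, with rates, on tame problems for SQP methods whose subproblems are upper models. Wang and Petra [18] treat an $\ell_1$ linesearch method under a Kurdyka-Łojasiewicz hypothesis.

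In those analyses the penalty parameter is eventually constant. In NPSQP it can diverge on a nondegenerate convex problem in one variable (Example 6.3). We know of no earlier complexity bound for this algorithm, and of no proof that its iterates converge when solutions are not isolated.

### 2.2. Treatment of the slack variables

Before each linesearch, the slacks are reset to

$$s_i=\max(0,\,c_i-\lambda_i/\rho), \tag{2.1}$$

which minimizes $L$ over $s\ge0$ when $\rho>0$. For $\rho=0$, the rule in [9, (2.8)] is $s=c^+$. That choice can increase $L$, and Example 6.1 shows that Theorem 4.1 of [9] is consequently false as printed.

We use the limit of (2.1) as $\rho\downarrow0$ instead. Thus $\lambda_i/0$ means $+\infty$ if $\lambda_i>0$ and $0$ if $\lambda_i=0$, and (2.1) minimizes $L$ for every $\rho\ge0$. No other step is changed. In particular, our results apply to any run of the original algorithm from the moment its penalty parameter is positive.

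### 2.3. Treatment of the penalty parameter

The proof in [9] uses second-order conditions to bound the steplength away from zero. No such bound is available in terms of our constants (Example 6.4). We show instead that the penalty parameter becomes large only at an iterate whose residual is correspondingly small. Short steps therefore occur only after comparable accuracy has been reached.

The analysis combines $L$ with an exact penalty function that the algorithm never evaluates, a device that Facchinei et al. [7] call a ghost penalty. Section 5 adapts the finite-length argument of Łojasiewicz [14], in the discrete forms of [1, 2], to a function that may jump upward infinitely often.

## 3. Statement of the Algorithm

The following assumptions hold throughout.

(i) All points $x_k$ and $x_k+p_k$ belong to a closed convex set $\Omega$.

(ii) On $\Omega$, the quantities $|f|$, $\|g\|$, $\|c\|$ and $\|A\|$ are at most $B$, and $g$ and $A$ are Lipschitz with constant $B$.

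(iii) Each $H_k$ is symmetric with eigenvalues in $[\gamma,\Gamma]$, where $\gamma>0$.

(iv) Each QP (1.1) is feasible, and the chosen multipliers satisfy $\|\mu_k\|\le\Lambda$.

The proofs in [9] use all of these properties.

If $\{x_k\}$ is bounded and the QPs are feasible, the bound in (iv) holds whenever each limit point $\bar x$ admits a vector $d$ with $c(\bar x)+A(\bar x)d>0$. At a feasible point this is the Mangasarian-Fromovitz condition. To verify the claim, take a subsequence converging to $\bar x$. Eventually $d$ is feasible for (1.1), so $p_k$ is bounded by (iii). The identity $\mu^T(c+Ad)=(g+Hp)^T(d-p)$ then bounds $\mu_k$.

Given $s$, put

$$\xi=\mu-\lambda,\qquad r=c-s,\qquad q=Ap+r,\qquad \phi(\alpha,\rho)=L(x+\alpha p,\lambda+\alpha\xi,s+\alpha q,\rho).$$

Differentiating in $\alpha$ and using (1.3), we find

$$D(\rho):=-\phi'(0,\rho)=p^THp+\mu^Ts+2\xi^Tr+\rho\|r\|^2. \tag{3.1}$$

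Fix $0<\sigma\le\eta<\frac12$. Choose $x_0$, $\rho_{-1}\ge0$, and $\lambda_0\ge0$ with $\|\lambda_0\|\le\Lambda$. (The choices in [9] are $\rho_{-1}=0$ and $\lambda_0=\mu_0$.) Iteration $k$ is as follows.

1. Solve (1.1). If $p=0$, stop with the Kuhn-Tucker pair $(x,\mu)$.
2. Define $s$ by (2.1) with $\rho=\rho_{k-1}$. If $D(\rho_{k-1})\ge\frac12p^THp$, set $\rho_k=\rho_{k-1}$. Otherwise set $\rho_k=\max(\hat\rho,2\rho_{k-1})$, where $\hat\rho=2\|\xi\|/\|r\|$. Write $D_k=D(\rho_k)$ and $\phi(\alpha)=\phi(\alpha,\rho_k)$.
3. Take $\alpha_k=1$ if
$$\phi(1)-\phi(0)\le-\sigma D_k\quad\text{and}\quad\phi'(1)\le\eta D_k. \tag{3.2}$$
Otherwise take any $\alpha_k\in(0,1)$ such that
$$\phi(\alpha_k)-\phi(0)\le-\sigma\alpha_kD_k\quad\text{and}\quad|\phi'(\alpha_k)|\le\eta D_k. \tag{3.3}$$
4. Set $x_{k+1}=x+\alpha_kp$ and $\lambda_{k+1}=\lambda+\alpha_k\xi$, and choose any $H_{k+1}$ satisfying (iii).

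Test (3.2) is equivalent to [9, (3.1)]. Lemma 4.1 shows that Step 2 is well defined and that $D_k>0$. If (3.2) fails, then $\phi(\alpha)+\sigma\alpha D_k$ attains its minimum over $[0,1]$ at an interior point, which satisfies (3.3).

By convexity, $\lambda_k\ge0$ and $\|\lambda_k\|\le\Lambda$, so $\|\xi_k\|\le2\Lambda$. The directions are bounded, since (1.3) gives $\gamma\|p\|^2\le B\|p\|+\Lambda B$. Let $v=\|c^-\|$. Because $r_i=\min(c_i,\lambda_i/\rho_{k-1})$,

$$0\le s\le c^+,\qquad v\le\|r\|\le B,\qquad \rho_{k-1}\|r\|\le\rho_{k-1}v+\Lambda. \tag{3.4}$$

We assume from now on that the algorithm does not stop. (The proof of the bound in Theorem 4.1 applies equally to a finite run.)

## 4. Global Convergence Results

In this section, $M$ and $\delta$ denote positive constants that may change from line to line and depend only on $B,\gamma,\Gamma,\Lambda,\sigma,\eta$ and $\rho_{-1}$. Let $\mathcal K$ be the set of iterations at which the test in Step 2 fails, and define

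$$E_k=D_k+\mu_k^Tc_k^++v_k,\qquad J_k=\tfrac12(\rho_k-\rho_{k-1})\|r_k\|^2 .$$

Thus $J_k$ is the rise in $L$ caused by changing the penalty parameter.

**Lemma 4.1.** *For every $k$, $D_k\ge\frac12p_k^TH_kp_k$, and hence $\|p_k\|^2+\chi_k\le ME_k$. For $k\in\mathcal K$,*

$$\rho_k\|r_k\|\le4\|\xi_k\|,\qquad J_k\le8\|\xi_k\|^2/\rho_k,\qquad \rho_kE_k\le M. \tag{4.1}$$

*Proof.* Let $k\in\mathcal K$. By (3.1),

$$\tfrac12p^THp+\mu^Ts+\rho_{k-1}\|r\|^2<-2\xi^Tr\le2\|\xi\|\|r\|. \tag{4.2}$$

Hence $r\ne0$ and $\rho_{k-1}<\hat\rho\le\rho_k\le2\hat\rho$. This proves the first two bounds in (4.1), and (3.1) gives $D_k\ge p^THp$.

From (4.2) we also have $D_k\le4\|\xi\|\|r\|+\rho_k\|r\|^2\le8\|\xi\|\|r\|$ and $\mu^Tc^+\le\mu^Ts+\Lambda\|r\|\le M\|r\|$. Since $v\le\|r\|$, it follows that $E_k\le M\|r\|\le M/\rho_k$.

For $k\notin\mathcal K$, the lower bound on $D_k$ is the test itself. Finally, $\|g-A^T\mu\|^2=\|Hp\|^2\le2\Gamma D_k$. ∎

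**Lemma 4.2.** *For each $a\in(0,1]$ there is a constant $M_a$ such that, for all $k\ge-1$,*

$$\sum_{j>k}J_j^a\le M_a(1+\rho_k)^{-a}.$$

*Proof.* We have $J_j=0$ outside $\mathcal K$. On $\mathcal K$, (3.4) and (4.1) give $J_j\le M\min(\rho_j,1/\rho_j)$, and the values $\rho_j$ are positive and at least double each time. The terms with $\rho_j\le1$ and those with $\rho_j>1$ are therefore dominated by two geometric series, which settles the case $\rho_k\le1$. If $\rho_k>1$, the sum is at most $\sum_{i\ge1}(M2^{-i}/\rho_k)^a$. ∎

The next lemma supplies a function that decreases in proportion to $\alpha_kE_k$, apart from the jumps $J_k$. Let

$$\Phi_k=L(x_k,\lambda_k,s_k,\rho_k),\qquad P_k=f_k+(\Lambda+1)v_k,\qquad \ell_k=f_k-\mu_k^Tc_k,$$

and set

$$V_k=(1-\tau)\Phi_k+\tau P_k,\qquad \tau=\frac{\sigma}{1+\sigma+N},\qquad N=\frac{(\Lambda+2)B}{\gamma}.$$

**Lemma 4.3.** *For every $k$,*

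$$V_{k+1}\le V_k-\tau\alpha_kE_k+J_{k+1}\quad\text{and}\quad |V_k-\ell_k|\le ME_k. \tag{4.3}$$

*Moreover, $\Phi_k\le M$, $E_k\le M$ and $\sum_k\alpha_kE_k\le M$.*

*Proof.* The vector $s+\alpha q=(1-\alpha)s+\alpha(c+Ap)$ is non-negative, and $s_{k+1}$ minimizes $L(x_{k+1},\lambda_{k+1},\cdot,\rho_k)$ over non-negative vectors. Step 3 therefore gives

$$\Phi_{k+1}\le\Phi_k-\sigma\alpha_kD_k+J_{k+1}. \tag{4.4}$$

Let $e(\alpha)=c(x+\alpha p)-c-\alpha Ap$. By (ii),

$$\|e(\alpha)\|\le\tfrac12B\alpha^2\|p\|^2,\qquad\|e'(\alpha)\|\le B\alpha\|p\|^2. \tag{4.5}$$

Since $c(x+\alpha p)\ge(1-\alpha)c+e(\alpha)$,

$$v_{k+1}\le(1-\alpha_k)v_k+\tfrac12B\alpha_k^2\|p_k\|^2. \tag{4.6}$$

By (1.3), $f_{k+1}\le f_k+\alpha_k(\Lambda v_k-\mu_k^Tc_k^+)+\frac12B\alpha_k^2\|p_k\|^2$. Adding $\Lambda+1$ times (4.6) and using $\frac12\|p_k\|^2\le D_k/\gamma$, we obtain

$$P_{k+1}\le P_k-\alpha_k(\mu_k^Tc_k^++v_k)+N\alpha_kD_k. \tag{4.7}$$

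As $(1-\tau)\sigma-\tau N=\tau$, (4.4) and (4.7) give the first part of (4.3).

Substituting $\lambda=\mu-\xi$ in $L$ and using (3.1) yields the identity

$$\Phi_k=\ell_k+\tfrac12\big(\mu^Ts+D_k-p^THp\big). \tag{4.8}$$

Here $0\le\mu^Ts\le\mu^Tc^+$ and $0\le p^THp\le2D_k$, so $|\Phi_k-\ell_k|\le\frac12E_k$. Also $|P_k-\ell_k|\le(2\Lambda+1)E_k$. This proves the second part of (4.3).

By (4.4) and Lemma 4.2, $\Phi_k\le M$. Hence $\frac12\rho_k\|r\|^2=\Phi_k-f+\lambda^Tr\le M$, and (3.1) gives $E_k\le M$. Thus $|V_k|\le M$, and summing (4.3) proves the last assertion. ∎

We now bound the steplength in terms of the product $\rho_kE_k$. Put

$$u_k=\min(E_k,1/\rho_k),\qquad\text{with }1/0=\infty .$$

**Lemma 4.4.** *For every $k$,*

$$1\le M\alpha_k\big(1+\rho_kv_k+\rho_k\alpha_k^2\|p_k\|^2\big). \tag{4.9}$$

*Consequently,*

$$1\le M\alpha_k(1+\rho_kE_k),\qquad \alpha_kE_k\ge\delta u_k,\qquad u_k\ge\delta\omega_k. \tag{4.10}$$

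*Furthermore, $\alpha_k\ge\delta$ for $k\in\mathcal K$, and $\sum_k\alpha_k=\infty$.*

*Proof.* For (4.9) we may suppose that $\alpha=\alpha_k<1$. Write $\rho=\rho_k$. Since $c(x+\alpha p)-s-\alpha q=(1-\alpha)r+e(\alpha)$, differentiation gives

$$\begin{aligned}\phi'(\alpha)-\phi'(0)={}&\alpha\big(2\xi^Tr+\rho\|r\|^2\big)+\big(g(x+\alpha p)-g\big)^Tp-\xi^Te-(\lambda+\alpha\xi)^Te'\\&+\rho\big((1-\alpha)r^Te'-r^Te+e^Te'\big).\end{aligned}$$

The left side is at least $(1-\eta)D_k$ by (3.3). The first term on the right is at most $\alpha D_k$ by (3.1). Applying (ii) and (4.5) to the other terms,

$$(1-\eta)D_k\le\alpha D_k+M\alpha\|p\|^2\big(1+\rho\|r\|+\rho\alpha^2\|p\|^2\big).$$

We have $\rho\|r\|\le\rho v+8\Lambda$, by (3.4) if $k\notin\mathcal K$ and by (4.1) otherwise. Division by $D_k\ge\frac12\gamma\|p\|^2$ proves (4.9).

The first two bounds in (4.10) follow from (4.9) and $v_k+\|p_k\|^2\le ME_k$. For the third, let $j\le k$ be the latest member of $\mathcal K$. Then $1/\rho_k=1/\rho_j\ge\delta E_j$ by (4.1). If there is no such $j$, then $\rho_k=\rho_{-1}$, and $1/\rho_k\ge\delta E_k$ because $E_k\le M$. In both cases $u_k\ge\delta\min_{i\le k}E_i$, and Lemma 4.1 applies.

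By (4.1) and (4.10), $\alpha_k\ge\delta$ on $\mathcal K$. If $\mathcal K$ is finite, then $\rho_kE_k$ is bounded and $\inf_k\alpha_k>0$. Either way, $\sum_k\alpha_k=\infty$. ∎

The two global theorems follow from these lemmas.

**Theorem 4.1.** *Under assumptions* (i)–(iv),

$$\sum_{k=0}^\infty\omega_k\le M,$$

*where $M$ depends only on $B,\gamma,\Gamma,\Lambda,\sigma,\eta$ and $\rho_{-1}$. Hence $\omega_k\le M/(k+1)$ and $\omega_k=o(1/k)$. For each $\epsilon>0$, some iteration $k\le M\epsilon^{-2}$ satisfies*

$$\|g_k-A_k^T\mu_k\|\le\epsilon,\qquad \mu_k^Tc_k^++\|c_k^-\|\le\epsilon^2 .$$

*Proof.* By (4.10), $\omega_k\le M\alpha_kE_k$, and Lemma 4.3 bounds the sum. The other statements hold because $\omega_k$ is non-increasing. ∎

The theorem counts QP subproblems, not the function evaluations within each linesearch. For unconstrained methods, the refinement from $O$ to $o$ is discussed in [10].

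**Theorem 4.2.** *Under assumptions* (i)–(iv),

$$p_k\to0,\qquad R(x_k,\lambda_k)\to0,\qquad R(x_k,\mu_k)\to0,$$

*and $f_k$ and $\ell_k$ converge to a common limit $f^*$. Every limit point of $(x_k,\lambda_k)$ or $(x_k,\mu_k)$ is a Kuhn-Tucker pair.*

*Proof.* Feasibility and complementarity in the QP give $v\le\|Ap\|$ and $\mu^Tc^+\le\Lambda\|Ap\|$. Hence $R(x_k,\mu_k)\le M\|p_k\|$.

Let $R_k=R(x_k,\lambda_k)$. The function $R(x,\nu)$ is convex in $\nu$, and it is Lipschitz in $x\in\Omega$ uniformly for $\|\nu\|\le\Lambda$. Therefore $R_{k+1}\le(1-\alpha_k)R_k+\alpha_kM\|p_k\|$. By convexity of the square,

$$R_{k+1}^2\le(1-\alpha_k)R_k^2+M\alpha_kE_k. \tag{4.11}$$

Since $\sum\alpha_kE_k<\infty$, the sequence $R_k^2$ converges and $\sum\alpha_kR_k^2<\infty$. Its limit is zero because $\sum\alpha_k=\infty$.

From (1.3) and $-\lambda^TAp\le\lambda^Tc$,

$$\gamma\|p\|^2\le-(g-A^T\lambda)^Tp+\lambda^Tc^++\Lambda v\le MR_k.$$

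Thus $p_k\to0$ and $R(x_k,\mu_k)\to0$. By (4.7), the bounded sequence $P_k$ has summable increases, so it converges. Finally, $P_k-f_k\to0$ and $\ell_k-f_k=\mu_k^TA_kp_k\to0$. ∎

**Corollary 4.1.** *Suppose also that $\{x_k\}$ is bounded and has an isolated limit point $x^*$, as it must if there are finitely many Kuhn-Tucker points. Then $x_k\to x^*$, and the distances from $\lambda_k$ and $\mu_k$ to the set of multipliers at $x^*$ tend to zero.*

*Proof.* A bounded sequence with $x_{k+1}-x_k\to0$ has a connected set of limit points. The multiplier sequences are bounded, and Theorem 4.2 identifies their limit points. ∎

## 5. Convergence of the Iterates and Rates

In this section $\{x_k\}$ is assumed bounded, and constants may depend on the run but not on $k$. We use the following property: for some $\theta\in[\frac12,1)$,

$$|\ell_k-f^*|^\theta\le M\|p_k\|\quad\text{for all }k. \tag{5.1}$$

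Since $p_k\ne0$, it suffices to verify (5.1) for large $k$. Two known results are needed.

*The Łojasiewicz inequality* [14, 3]. Let $F$ be real analytic, or continuously differentiable and semialgebraic, and let $\bar z$ be a critical point. Then $|F(z)-F(\bar z)|^\theta\le M\|\nabla F(z)\|$ near $\bar z$, for some $M$ and some $\theta\in[\frac12,1)$.

*The local error bound* [11], [12, Section 1.3]. Let $f$ and $c$ be twice continuously differentiable, and let $(x^*,\lambda^*)$ be a Kuhn-Tucker pair with a unique multiplier. Assume second-order sufficiency, that is, the Hessian of the Lagrangian is positive on all nonzero directions in the critical cone. Then, for $(x,\nu)$ near $(x^*,\lambda^*)$,

$$\|x-x^*\|+\|\nu-\lambda^*\|\le M\big(\|g(x)-A(x)^T\nu\|+\|\min(\nu,c(x))\|\big). \tag{5.2}$$

**Lemma 5.1.** (a) *If $f$ and $c$ are real analytic, or if they are semialgebraic, then* (5.1) *holds for some $\theta$.*

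(b) *Let $f$ and $c$ be twice continuously differentiable. If some limit point $x^*$ has independent active gradients and satisfies second-order sufficiency, then $x_k\to x^*$ and* (5.1) *holds with $\theta=\frac12$.*

*Proof.* For $I\subseteq\{1,\dots,m\}$, let $F_I(x,\nu_I)=f(x)-\nu_I^Tc_I(x)$.

(a) Consider the iterations at which the support of $\mu_k$ is a given set $I$, and put $z_k=(x_k,(\mu_k)_I)$. By (1.2),

$$F_I(z_k)=\ell_k,\qquad\nabla F_I(z_k)=\big(-H_kp_k,\ (A_kp_k)_I\big).$$

By Theorem 4.2, the limit points of these $z_k$ form a compact set of critical points of $F_I$, all with value $f^*$. Cover this set by finitely many neighborhoods in which the Łojasiewicz inequality holds. All but finitely many $z_k$ lie in their union. Taking the largest exponent over these neighborhoods and over the finitely many sets $I$ proves (5.1).

(b) Suppose that limit points $x^j$ converge to $x^*$. By Theorem 4.2 they have multipliers of norm at most $\Lambda$, which must converge to the unique multiplier $\lambda^*$. Then (5.2) forces $x^j=x^*$ for large $j$. Thus Corollary 4.1 gives $(x_k,\mu_k)\to(x^*,\lambda^*)$.

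Since $\min(\mu_k,c_k+A_kp_k)=0$, (5.2) implies $\|x_k-x^*\|+\|\mu_k-\lambda^*\|\le M\|p_k\|$. Let $I$ be the active set at $x^*$. Eventually $\mu_k$ vanishes outside $I$. Taylor expansion of $F_I$ at its critical point $(x^*,\lambda_I^*)$ now gives $|\ell_k-f^*|\le M\|p_k\|^2$. ∎

Define

$$b=\frac1{2\theta}\in(\tfrac12,1],\qquad G_k=V_k-f^*,\qquad\widetilde G_k=G_k-\tau\alpha_kE_k.$$

The gap $G_k$ need not be positive or monotone. The next two lemmas control it from both sides.

**Lemma 5.2.** *If* (5.1) *holds, then $G_k\to0$ and $\max(|G_k|,|\widetilde G_k|)\le Mu_k^b$.*

*Proof.* By (4.3), (5.1) and the boundedness of $E_k$,

$$\max(|G_k|,|\widetilde G_k|)\le ME_k^b. \tag{5.3}$$

The bounded sequence $G_k$ has summable increases, so it converges. Lemmas 4.3 and 4.4 give $\liminf E_k=0$, so the limit is zero.

If $\rho_k\le\max(1,\rho_{-1})$, then $E_k\le Mu_k$ and (5.3) suffices. Otherwise let $j\le k$ be the latest member of $\mathcal K$. By (4.3), (5.3) and (4.1),

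$$\widetilde G_k\le G_k\le G_j\le M\rho_k^{-b}.$$

Summing (4.3) from $k$ onward and using Lemma 4.2 gives

$$\widetilde G_k\ge-\sum_{i>k}J_i\ge-M\rho_k^{-1}\ge-M\rho_k^{-b}.$$

Together with (5.3), these bounds prove the lemma. ∎

**Lemma 5.3.** *If* (5.1) *holds, then for each $a\in(0,1]$ and all $k$,*

$$\sum_{j\ge k}\alpha_jE_j\,u_j^{-b(1-a)}\le M_a(1+\rho_k)^{-ab}. \tag{5.4}$$

*Proof.* Let $\psi(t)=\operatorname{sign}(t)|t|^a$. This function is increasing, and $\psi(t+J)\le\psi(t)+2J^a$ for $J\ge0$. By Lemma 5.2,

$$\psi(G_j)-\psi(\widetilde G_j)=\int_{\widetilde G_j}^{G_j}a|t|^{a-1}\,dt\ge a\tau\alpha_jE_j\,(Mu_j^b)^{a-1}.$$

By (4.3), $\psi(G_{j+1})\le\psi(\widetilde G_j)+2J_{j+1}^a$. Since $G_j\to0$, summation bounds the left side of (5.4) by a constant multiple of $|G_k|^a+\sum_{j>k}J_j^a$. Now apply Lemmas 5.2 and 4.2, noting that $u_k\le M/(1+\rho_k)$ and $b\le1$. ∎

**Theorem 5.1.** *Assume* (i)–(iv), *that $\{x_k\}$ is bounded, and that* (5.1) *holds, as it does for analytic or semialgebraic data. Then:*

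(a) *$\sum_k\|x_{k+1}-x_k\|<\infty$, $x_k$ converges to a Kuhn-Tucker point $x^*$, and the distance from $\lambda_k$ to the set of multipliers at $x^*$ tends to zero;*

(b) *$\sum_k\omega_k^\beta<\infty$ for every $\beta>1-1/(2\theta)$, and in particular $\omega_k=o(k^{-2})$;*

(c) *if $\theta=\frac12$, then $\inf_k\alpha_k>0$.*

*Proof.* (a) Take $a=1-\theta$, so that $b(1-a)=\frac12$. Since $E_ju_j^{-1/2}\ge E_j^{1/2}\ge\delta\|p_j\|$, (5.4) gives

$$\sum_{j\ge k}\|x_{j+1}-x_j\|\le M(1+\rho_k)^{-b(1-\theta)}. \tag{5.5}$$

Thus $x_k$ converges, and Theorem 4.2 gives the rest.

(b) By (4.10), the $j$-th term of (5.4) is at least $\delta\omega_j^\beta$ with $\beta=1-b(1-a)$. This covers every $\beta\in(1-b,1]$, and larger values follow. The value $\beta=\frac12$ is allowed because $b>\frac12$. Monotonicity then gives $\omega_k^{1/2}=o(1/k)$.

(c) If $\rho_k=\rho_{-1}$, use (4.10). Otherwise let $j\le k$ be the latest member of $\mathcal K$. With $a=b=1$, (5.4) gives $\sum_{i\ge j}\alpha_i^2\|p_i\|^2\le M/\rho_k$. Since $v_j\le M/\rho_k$ by (4.1), summing (4.6) gives $v_k\le M/\rho_k$. Now (4.9) bounds $\alpha_k$ from below. ∎

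By part (b), each such run reaches $\chi_k\le\epsilon^2$ in $o(\epsilon^{-1})$ iterations. The last theorem gives rates for the current iterate rather than the best one.

**Theorem 5.2.** *In the setting of Theorem 5.1, suppose that the active gradients at $x^*$ are independent, and let $\lambda^*$ be the multiplier. Then $\sum_k\|\lambda_{k+1}-\lambda_k\|<\infty$, and:*

(a) *if $\theta=\frac12$, then $\|x_k-x^*\|+\|\lambda_k-\lambda^*\|=O(\zeta^k)$ for some $\zeta\in(0,1)$;*

(b) *if $\theta>\frac12$, then $\|x_k-x^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.*

*Proof.* Let $Q_k=E_k+R_k^2$, and take $k$ large. If $c_i(x^*)>0$, then $(\mu_k)_i=0$ and $(\lambda_k)_i\le MR_k$. Also $A^T\xi=Hp+(g-A^T\lambda)$. Independence of the active gradients therefore gives

$$\|\xi_k\|^2\le MQ_k. \tag{5.6}$$

Set $W_k=G_k-J_k+\kappa R_k^2$. For a sufficiently small $\kappa>0$, (4.3) and (4.11) give

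$$W_{k+1}\le W_k+J_k-\kappa\alpha_kQ_k.$$

For $k\in\mathcal K$, we have $J_k\le M\alpha_kQ_k/\rho_k$ by (4.1), (5.6) and Lemma 4.4. Either $\mathcal K$ is finite or $\rho_k\to\infty$. In both cases, for large $k$,

$$W_{k+1}\le W_k-\tfrac12\kappa\alpha_kQ_k. \tag{5.7}$$

Since $W_k\to0$, it is eventually positive. By (5.3) and the boundedness of $Q_k$, we have $W_k\le MQ_k^b$, that is,

$$Q_k\ge\delta W_k^{2\theta}. \tag{5.8}$$

Concavity, (5.7) and (5.8) imply

$$W_k^{1-\theta}-W_{k+1}^{1-\theta}\ge(1-\theta)W_k^{-\theta}(W_k-W_{k+1})\ge\delta\alpha_kQ_k^{1/2}.$$

As $\|p_k\|+\|\xi_k\|\le MQ_k^{1/2}$, the multiplier sequence has finite length, and

$$\|x_k-x^*\|+\|\lambda_k-\lambda^*\|\le MW_k^{1-\theta}. \tag{5.9}$$

(a) By Theorem 5.1(c), (5.7) and (5.8), $W_k$ decreases geometrically. Apply (5.9).

(b) Let $t_k=\sum_{j<k}\alpha_j$, which tends to infinity. Convexity of $W^{1-2\theta}$, (5.7) and (5.8) give $W_{k+1}^{1-2\theta}-W_k^{1-2\theta}\ge\delta\alpha_k$. Hence, for large $k$,

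$$W_k\le Mt_k^{-1/(2\theta-1)}. \tag{5.10}$$

It remains to compare $t_k$ with $k$. By (5.4) with $a=1$, the iterations sharing a positive penalty value $\rho$ contribute at most $M\rho^{1-b}$ to $\sum_j\rho_j\alpha_jE_j$. Successive values at least double, and $b<1$. Summing the first inequality in (4.10) therefore gives

$$k\le M\big(t_k+\rho_k^{1-b}\big).$$

So for each large $k$, either $t_k\ge\delta k$ or $\rho_k\ge\delta k^{1/(1-b)}$. In the first case use (5.9) and (5.10). In the second use (5.5) and the identity $b/(1-b)=1/(2\theta-1)$. ∎

**Corollary 5.1.** *Assume* (i)–(iv), *that $\{x_k\}$ is bounded, and that $f$ and $c$ are twice continuously differentiable. If one limit point has independent active gradients and satisfies second-order sufficiency, then $(x_k,\lambda_k)$ converges R-linearly. Strict complementarity is not required.*

*Proof.* Combine Lemma 5.1(b) and Theorem 5.2(a). ∎

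The exponents in Theorem 5.2 are those of unconstrained first-order methods [2]. We do not know whether independence can be removed from that theorem.

## 6. Examples

In all four examples, $\rho_{-1}=0$ and $\lambda_0=\mu_0$. The first uses the slack rule of [9]. In the others the two rules agree.

**Example 6.1 (cycling under the original rule).** Let $H_k=1$, $x_0=1$, and

$$f(x)=\tfrac12wx^2,\qquad c_1(x)=1+\tfrac14(x+1)^2,\qquad c_2(x)=1+\tfrac14(x-1)^2,$$

where $w\ge\max\{2/\eta,\,2/(1-2\sigma)\}$. Every point is strictly feasible, and the only Kuhn-Tucker point is the nondegenerate minimizer $0$.

At $x=1$, the QP gives $p=-2$ and $\mu=(w-2,0)$. Its single active constraint has a nonzero gradient and a positive multiplier. With $s=c^+$ we have $r=0$ and $D=2w$, so $\rho$ remains zero. Whenever the components of $\lambda$ sum to $w-2$,

$$\phi(\alpha)=\tfrac12w(1-2\alpha)^2-(w-2)\alpha^2 .$$

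Thus $\phi(1)-\phi(0)=2-w$ and $\phi'(1)=4$, and (3.2) holds. By symmetry, $x_k=(-1)^k$ for all $k$, although the assumptions of [9] are satisfied. The example concerns the printed algorithm, and we make no claim about the code NPSOL.

**Example 6.2 (the summability in Theorem 4.1 is sharp).** We use an interpolation in the manner of [5]. Let $a_k>0$ be any non-increasing sequence with $\sum a_k^2<\infty$. Take $c\equiv1$, $H_k=1$ and $x_k=\sum_{j<k}a_j$. Set $g(x_k)=-a_k$, interpolate linearly, and extend $g$ continuously by constants where needed. Then $g$ is Lipschitz with constant 1, and its primitive $f$ is bounded on $\Omega=[0,\infty)$.

At $x_k$ we have $p_k=a_k$, $D_k=a_k^2$, $\phi(1)-\phi(0)\le-\frac12a_k^2$ and $\phi'(1)<0$. The algorithm therefore generates the points $x_k$, with $\omega_k=a_k^2$. Every positive, non-increasing, summable sequence thus occurs as $\{\omega_k\}$.

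**Example 6.3 (an unbounded penalty parameter).** Minimize $-x$ subject to $\frac12(1-x^2)\ge0$, with $H_k=h$ and

$$\max\Big\{\frac1{2(1-\sigma)},\ \frac1{1+\eta}\Big\}<h<1.$$

Write $x_k=1+d_k$, with $d_0>0$ small. At any $x=1+d>1$, we have $s=q=0$, $r=c$, and

$$p=\frac cx=-d+\frac{d^2}{2x},\qquad\mu=\frac{1-hp}{x}=1-(1-h)d+O(d^2).$$

We show by induction that all steps are unit steps and that $\rho_k=\hat\rho_k$ for $k\ge1$. At $k=0$, we have $\xi_0=0$, $\rho_0=0$ and $D_0=hp_0^2$. For $k\ge1$, the inductive hypothesis gives $d_k=d_{k-1}^2/(2x_{k-1})$ and

$$\xi_k=(1-h)d_{k-1}\big(1+O(d_0)\big),\qquad\hat\rho_k=\frac{4(1-h)}{d_{k-1}}\big(1+O(d_0)\big),$$

with constants independent of $k$. For small $d_0$, it follows that $\hat\rho_k>\max(2,2\rho_{k-1})$. By (3.1), $D(\rho)=hp^2-(\hat\rho_k-\rho)c^2$, which is negative at $\rho_{k-1}$. Hence $\rho_k=\hat\rho_k$ and $D_k=hp_k^2$.

For every $k\ge0$, both $\xi_k$ and $\rho_kd_k$ are $O(d_0)$. Using (4.8) for $\phi(0)$, expansion gives

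$$\phi(1)-\phi(0)=-\big(h-\tfrac12+O(d_0)\big)d_k^2,\qquad\phi'(1)=\big(1-h+O(d_0)\big)d_k^2 .$$

Since $D_k=(h+O(d_0))d_k^2$, both tests in (3.2) hold strictly, which completes the induction. The iterates converge quadratically while $\rho_k\to\infty$.

**Example 6.4 (no uniform steplength bound).** Add a variable $y$ to Example 6.3. Use the objective $-x+\cos y$, the extra constraint $1+y^2\ge0$, the matrix $H_k=\operatorname{diag}(h,1)$, and $y_0\in(0,\pi)$. The $y$-component of $p_k$ is $\sin y_k$, and the new components of $\mu_k$, $\lambda_k$ and $r_k$ vanish. Assumptions (i)–(iv) hold on $[1,x_0]\times[0,\pi]$ with constants independent of $y_0$. By Theorem 4.2, $y_k$ increases to $\pi$.

The new component of $c-s$ at the end of a linesearch is $(y_{k+1}-y_k)^2$. Since $\phi(\alpha_k)\le\Phi_k\le M$, we obtain

$$\rho_k(y_{k+1}-y_k)^4\le M.$$

Fix $K\ge1$. All tests in Example 6.3 are decided by strict inequalities. Hence, for small enough $y_0$, the value $\rho_K$ is the same as in that example, and $y_K<\pi/4$. All later increments of $y$ are at most $\epsilon_K=(M/\rho_K)^{1/4}$.

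At least $\pi/(2\epsilon_K)-1$ iterates therefore have $y_k\in[\pi/4,3\pi/4]$. Each of them satisfies $\chi_k\ge\frac12$ and $\alpha_k\le\sqrt2\,\epsilon_K$. As $\epsilon_K\to0$ when $K\to\infty$, neither $1/\inf_k\alpha_k$ nor $\sum_k\chi_k$ can be bounded in terms of the constants in Theorem 4.1. In particular, $\omega_k$ cannot be replaced by $\chi_k$ in that theorem.
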